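# How universal is the radial Jacobian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the joint eigenvalue law of the radial matrix $\sum_{A=1}^m Z_A^\dagger Z_A$ of independent $N\times N$ elliptic Gaussian matrices with the Wishart law, for fixed $m$ and fixed ellipticities. For a sum of $m\ge2$ squared GUE matrices, with both ensembles normalized to unit trace, the squared $L^2$ norm of the ratio of the densities tends to $\prod_{j\ge1}(1-m^{-2j})^{-1/2}$. Hence, for large $N$, every event concerning the normalized spectrum, however rare, has probability at most $1.1$ times the square root of its Wishart probability. The exponent $1/2$ is optimal. If the matrices are not all Hermitian, a similar limit holds without normalization. The two laws are mutually contiguous in every case except that of a single Hermitian matrix.

## 1. Introduction

The Wishart law

$$
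d\gamma_N\ \propto\ \prod_{i<j}(\rho_i-\rho_j)^2\prod_i\rho_i^{(m-1)N}e^{-\rho_i}\,d\rho_i \tag{1}
$$

governs the eigenvalues of $R=\sum_{A=1}^m Z_A^\dagger Z_A$ when the $N\times N$ matrices $Z_A$ have independent standard complex Gaussian entries. Masuku and Rodrigues [1] read $R$ as a matrix valued radial coordinate. They derived the Jacobian in (1) from Schwinger–Dyson equations, whose closure they related to an enhanced $U(N)^{m+1}$ symmetry. They also asked what happens for an odd number of Hermitian matrices.

This symmetry is easily lost. The most obvious radius of $m$ Hermitian matrices, $X_1^2+\dots+X_m^2$, does not have it, and we know no closed form for its Jacobian when $m\ge2$. Its limiting eigenvalue density is nevertheless that of (1), because the square of a semicircular element is free Poisson [2]. We ask how much of the Jacobian itself survives. The ratio of the two joint densities could a priori have a norm exponentially large in $N^2$. Is it of order one?

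Let $X_A,Y_A$ be independent GUE matrices with weight $e^{-\mathrm{Tr}X^2/2}$. Fix $m\geq 1$ and $\tau_A\in[0,1]$, and put

$$
Z_A=\sqrt{\tfrac{1+\tau_A}{2}}\,X_A+i\sqrt{\tfrac{1-\tau_A}{2}}\,Y_A,\qquad R=\sum_{A=1}^mZ_A^\dagger Z_A. \tag{2}
$$

When all $\tau_A=0$ this is the ensemble of [1], with $w^2=2$. When all $\tau_A=1$, it gives $R=\sum_AX_A^2$. Let $\mu_N$ be the law of $R$, and let $L_N=d\mu_N/d\gamma_N$. Both laws are conjugation invariant, so we use the same symbols for matrices and for eigenvalues. A superscript $\circ$ refers to the law of $R/\mathrm{Tr}R$. Set

$$
t_k=\sum_A\tau_A^{2k},\qquad \epsilon_k=t_k/m^k. \tag{3}
$$

**Theorem 1.** *(a) If the $\tau_A$ are not all equal to $1$, then*

$$
\lim_{N\to\infty}\int L_N^2\,d\gamma_N=\prod_{k\ge1}(1-\epsilon_k^2)^{-1/2}. \tag{4}
$$

*(b) If all $\tau_A=1$ and $m\ge2$, then*

$$
\lim_{N\to\infty}\int (L_N^\circ)^2\,d\gamma^\circ_N=\prod_{j\ge1}(1-m^{-2j})^{-1/2}. \tag{5}
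$$

*In this case, for each $p>2$, $L_N^\circ\notin L^p(\gamma_N^\circ)$ once $N$ is large.*

In case (b), the Cauchy–Schwarz inequality gives, for all large $N$ and every Borel set $E$,

$$
\mu_N^\circ(E)\le 1.1\,\gamma_N^\circ(E)^{1/2}. \tag{6}
$$

We will see that no exponent larger than $1/2$ is possible, whatever the constant.

The ratio also has an explicit limit. Define the Chebyshev polynomials by $P_k(\zeta+\zeta^{-1})=\zeta^k+\zeta^{-k}$, and let

$$
\hat R=\frac{R-(m+1)N}{\sqrt m\,N},\qquad \xi_k=\frac1{\sqrt k}\Big(\mathrm{Tr}P_k(\hat R)-\int \mathrm{Tr}P_k(\hat R)\,d\gamma_N\Big).
$$

For independent standard real Gaussians $\eta_k$, put

$$
L_\infty=\prod_{k\ge1}(1+\epsilon_k)^{-1/2}\exp\frac{\epsilon_k\eta_k^2}{2(1+\epsilon_k)}. \tag{7}
$$

**Theorem 2.** *Exclude the case $m=1$, $\tau_1=1$. Then:*

*(i) Under $\gamma_N$, $(L_N,\xi_1,\xi_2,\dots)$ converges in finite dimensional distributions to $(L_\infty,\eta_1,\eta_2,\dots)$. The laws $\mu_N$ and $\gamma_N$ are mutually contiguous, and their total variation distance tends to $\frac12\mathbb E|L_\infty-1|<1$.*

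*(ii) Let $I_N$ be intervals that meet $[(\sqrt m-1)^2N,(\sqrt m+1)^2N]$ in length $o(N)$. The total variation distance between the two laws of the eigenvalues lying in $I_N$ tends to zero.*

*In the excluded case the total variation distance between $\mu_N$ and $\gamma_N$ tends to one.*

Contiguity means that the two sequences of laws have the same sequences of events of vanishing probability. In case (b), the product (7) without its first factor lies in $L^p$ for all $p<m+1$. The threshold $p=2$ is therefore invisible in the Gaussian fluctuations. It is set by rare configurations, and the proof of (5) has to control them.

For $m=1$ the joint density is a known Pfaffian [3], and its edge statistics were studied in [4]. The singular values of one GUE matrix split into two independent ensembles [5]. For several matrices, edge rigidity of quadratic polynomials is proved in [6]. Bulk universality is treated in [7] for randomly rotated sums and in [8] for polynomials in Wigner matrices. As far as we know, none of these works bounds the ratio of the joint densities.

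Several of our tools are classical. The transform in Section 2 comes from analysis on symmetric cones [9]. Section 6 uses the recurrence matrix approach to fluctuations of Breuer and Duits [10]. It identifies the limit by matching second moments, as in Janson's form of small subgraph conditioning [11].

The paper is organized as follows. Section 2 expands $L_N$ in Laguerre polynomials. Section 3 writes its norm as an average over a truncated unitary matrix. Section 4 removes the scale symmetry of the Hermitian case. Section 5 takes the large $N$ limit and completes the proof of Theorem 1. Section 6 proves Theorem 2, and Section 7 is a summary.

## 2. Gaussian ensembles and a generating function

Write $\nu=mN$, $a=\nu-N$ and $M=mN^2$. The letters $c,C$ denote positive constants independent of $N$, which may change from line to line. The density $L_N$ exists because $X\mapsto X^2$ and $Z\mapsto Z^\dagger Z$ are submersions almost everywhere.

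We use the power sums $p_k$, the Schur functions $s_\kappa$, and their standard identities [12]. For a partition $\kappa$ with at most $N$ rows, put $l_j=\kappa_j+N-j$ and

$$
w_\kappa=\prod_{(i,j)\in\kappa}\frac{N+j-i}{\nu+j-i}. \tag{8}
$$

For fixed $\kappa$, $w_\kappa\to m^{-|\kappa|}$. Let $\varphi_l$ be the orthonormal polynomials, with positive leading coefficients, of the weight $\rho^ae^{-\rho}/a!$. The functions

$$
e_\kappa=\det[\varphi_{l_j}(\rho_i)]\big/\det[\varphi_{N-j}(\rho_i)]
$$

form an orthonormal basis of the invariant functions in $L^2(\gamma_N)$.

For a complex matrix $x$ of operator norm less than one, define

$$
F(x)=\det(1+x)^{-\nu}\int e^{\mathrm{Tr}\,Rx(1+x)^{-1}}\,d\mu_N(R). \tag{9}
$$

The integral converges because the Hermitian part of $x(1+x)^{-1}$ is less than $1/2$.

**Lemma 3.** *In terms of the eigenvalues $x_i$ of $x$,*

$$
F(x)=\prod_A\prod_{i,j}(1-\tau_A^2x_ix_j)^{-1/2}=\exp\sum_{k\ge1}\frac{t_k}{2k}\,p_k^2. \tag{10}
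$$

*If the last expression is expanded as $\sum_\kappa b_\kappa s_\kappa$, then $\int e_\kappa\,d\mu_N=b_\kappa\sqrt{w_\kappa}$.*

*Proof.* By analyticity and invariance, we may take $x$ small, real and diagonal. Put $y_i=x_i/(1+x_i)$. For one matrix $Z$ and $i<j$, the pair $(Z_{ij},\bar Z_{ji})$ is circular Gaussian with unit variances and covariance $\tau$. Thus

$$
\mathbb E\,e^{y_j|Z_{ij}|^2+y_i|Z_{ji}|^2}=\big[(1-y_i)(1-y_j)-\tau^2y_iy_j\big]^{-1}.
$$

A diagonal entry contributes $[(1-y_i)^2-\tau^2y_i^2]^{-1/2}$. Multiplying these factors gives (10).

Now average the integrand of (9) over conjugations of $R$. By the Harish-Chandra–Itzykson–Zuber formula, the result, including the prefactor, is a constant times

$$
\frac{\det\big[(1+x_i)^{-a-1}e^{\rho_jx_i/(1+x_i)}\big]}{\Delta(x)\Delta(\rho)},
$$

where $\Delta$ is the Vandermonde determinant. The Laguerre generating function expands each entry as $\sum_l\binom{l+a}{l}^{1/2}\varphi_l(\rho_j)x_i^l$. By Cauchy–Binet and the normalization at $x=0$, the average equals $\sum_\kappa w_\kappa^{-1/2}e_\kappa(\rho)s_\kappa(x)$. Integrate against $\mu_N$ and compare Taylor coefficients. ∎

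## 3. Ratio of Jacobians

Parseval's identity gives

$$
\int L_N^2\,d\gamma_N=\sum_{\kappa:\ \text{at most }N\text{ rows}}b_\kappa^2\,w_\kappa. \tag{11}
$$

Finiteness of the sum does imply $L_N\in L^2$. Indeed, the $L^2$ function with these coefficients defines a signed measure with the same moments as $\mu_N$, and both measures have exponential moments.

For $m=1$ we have $w_\kappa=1$. The sum then increases with $N$ to the squared Hall norm of (10), which is $\prod_k(1-t_k^2)^{-1/2}$. This proves Theorem 1(a) for $m=1$. **Until the end of Section 5 we assume $m\ge2$.**

Let $T$ be the $N\times N$ corner of a Haar unitary matrix of size $\nu$. Its density on the unit ball is proportional to $\det(1-T^\dagger T)^{\nu-2N}$. Its eigenvalues have density [13]

$$
\frac{|\Delta(z)|^2}{N!\,h_0\cdots h_{N-1}}\prod_j(1-|z_j|^2)^{a-1}\frac{d^2z_j}{\pi},\qquad h_l=\int_0^1s^l(1-s)^{a-1}ds. \tag{12}
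$$

In Sections 3–5, $p_k=\mathrm{Tr}\,T^k$. Let $B_l$ be independent $\mathrm{Beta}(l+1,a)$ variables. Expanding the two alternants and integrating over the angles, as in Kostlan's argument [14], gives

$$
\mathbb E\big[s_\kappa(z)\overline{s_\lambda(z)}\,\psi(|z_1|^2,\dots,|z_N|^2)\big]=\delta_{\kappa\lambda}\,w_\kappa\,\mathbb E\,\psi(B_{l_1},\dots,B_{l_N}) \tag{13}
$$

for bounded symmetric $\psi$. In particular, (11) becomes

$$
\int L_N^2\,d\gamma_N=\mathbb E\,|F(T)|^2=\mathbb E\prod_A\prod_{i,j}|1-\tau_A^2z_iz_j|^{-1}. \tag{14}
$$

The norm of the ratio of Jacobians is thus the partition function of a planar Coulomb gas with image charges.

## 4. Hermitian matrices and scale invariance

In this section all $\tau_A=1$. Under both laws $t=\mathrm{Tr}R$ is independent of $R/t$. It is $\mathrm{Gamma}(M)$ under $\gamma_N$, and chi-squared with $M$ degrees of freedom under $\mu_N$. Hence

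$$
L_N^2\,d\gamma_N=c_M\,\frac{dt}{t}\,(L_N^\circ)^2d\gamma_N^\circ,\qquad c_M=\frac{\Gamma(M)}{2^M\Gamma(M/2)^2}\sim N\sqrt{\frac m{8\pi}}. \tag{15}
$$

So (14) diverges by the volume of the dilation group, which we must divide out.

Put $\Lambda=\frac12(1-T)(1+T)^{-1}=S+iH$, with $S>0$ and $H$ Hermitian. The law of $T$ becomes a constant times

$$
\det S^{\nu-2N}\,|\det(1+T)|^{2\nu}\,dS\,dH.
$$

Write $f(R)\,dR=e^{\mathrm{Tr}R/2}d\mu_N$, and let $\hat f$ be the Laplace transform of $f$. Then (9) reads $F(T)=\det(1+T)^{-\nu}\hat f(\Lambda)$, so

$$
|F(T)|^2\,d\mathbb P=\text{const}\cdot|\hat f(\Lambda)|^2\det S^{\nu-2N}\,dS\,dH. \tag{16}
$$

Plancherel's theorem in $H$ gives, for $\phi\ge0$,

$$
\mathbb E\big[|F(T)|^2\phi(S)\big]=\int L_N^2\,\bar\phi\,d\gamma_N .
$$

Here $\bar\phi(R)$ is the mean of $\phi$ under the probability density proportional to $\det S^{\nu-2N}e^{-2\mathrm{Tr}SR}$. The constant is fixed by applying the same computation to $\gamma_N$ with $\phi=1$.

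Take $\phi=1\{1\le\mathrm{Tr}S\le e\}$. Then $\int\bar\phi(tR)\,dt/t=1$, and by (15) the right side equals $c_M\int(L_N^\circ)^2d\gamma_N^\circ$.

The measure $f\,dR$ is a multiple of the image of Lebesgue measure under $(X_A)\mapsto\sum X_A^2$. Thus $\hat f$ is homogeneous of degree $-M/2$, and (16) is invariant under $\Lambda\mapsto e^{-s}\Lambda$. By Tonelli's theorem, $\phi$ may be replaced by any nonnegative function of $\Lambda$ whose integral in $s$ along every orbit is one.

Along an orbit, $\dot z_j=\frac12(1-z_j^2)$. So $\mathrm{Re}\,p_1$ increases from $-N$ to $N$ with speed $\frac12(N-\mathrm{Re}\,p_2)$. We obtain the exact formula

$$
\int(L_N^\circ)^2d\gamma_N^\circ=\frac{N}{4c_M}\,\mathbb E\Big[|F(T)|^2\Big(1-\frac{\mathrm{Re}\,p_2}{N}\Big);\ |\mathrm{Re}\,p_1|\le1\Big]. \tag{17}
$$

We can already prove the optimality assertions. Fix $N\geq2$, let $\rho_1$ be the largest eigenvalue, and put

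$$
E_\delta=\{\rho_2+\dots+\rho_N\le\delta\,\mathrm{Tr}R\}.
$$

Power counting in (1) gives $\gamma_N(E_\delta)=O(\delta^{(N-1)(mN-1)})$ as $\delta\to0$.

On the other hand, $\rho_2+\dots+\rho_N\le\mathrm{Tr}R-R_{11}$. So $E_\delta$ occurs if $(X_1)_{11}\ge1$ and the $m(N^2-1)$ real coordinates other than the $(X_A)_{11}$ are all smaller than a suitable multiple of $\sqrt\delta$. Hence $\mu_N(E_\delta)$ is at least a multiple of $\delta^{m(N^2-1)/2}$.

An inequality $\mu_N^\circ(E)\le K\gamma_N^\circ(E)^\alpha$ for all $E$, even with $K$ depending on $N$, therefore forces

$$
\alpha\le\frac{m(N+1)}{2(mN-1)}\longrightarrow\frac12 .
$$

If $L_N^\circ\in L^p$, Hölder's inequality gives such a bound with $\alpha=1-1/p$. This proves the last statement of Theorem 1(b).

## 5. Large $N$ limit

Let $\mathcal D$ be the whole space in case (a), and $\{|\mathrm{Re}\,p_1|\le1\}$ in case (b). The main estimate is the following.

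**Proposition 4.** *The variables $|F(T)|^21_{\mathcal D}$ are uniformly integrable for large $N$.*

Define

$$
\omega(z)=-\log(1-|z|^2),\qquad \Omega=\sum_j\omega(z_j),\qquad Q=\sum_{k\ge1}\frac{|p_k|^2}{k}=-\sum_{i,j}\log|1-z_i\bar z_j| .
$$

By Cauchy–Schwarz, $Q\le N\Omega$. Set $\theta=t_1$ in case (a) and $\theta=0$ in case (b). Then $\theta<m$, and on $\mathcal D$

$$
|F(T)|^2\le Ce^{W},\qquad W=\theta|p_1|^2+m\sum_{k\ge2}\frac{|p_k|^2}{k}. \tag{18}
$$

We treat in turn configurations near the unit circle, those with many eigenvalues outside the disc $|z|^2\le1/m$, and those with few.

### 5.1 Configurations near the circle

We have $\log|F|^2=\sum_AQ_A$, where

$$
Q_A=\sum_k\tau_A^{2k}\,\frac{\mathrm{Re}(p_k^2)}k\le\tau_A^2Q.
$$

We claim that on $\mathcal D$ one index satisfies

$$
Q_A\le(1-c)N\Omega+CN^2. \tag{19}
$$

In case (a), take an index with $\tau_A<1$.

In case (b), let $y$ consist of the $n=2N$ points $z_j,\bar z_j$. Then $4Q_A\le Q(y)$ and $|\sum y_j|\le2\le n/2$. For each $i$ we have $\sum_j\mathrm{Re}(1-y_i\bar y_j)\ge n/2$, so at least $n/8$ indices $j$ satisfy $|1-y_i\bar y_j|\ge1/4$. For the other indices, use $-\log|1-y_i\bar y_j|\le\omega(y_i)+\log2$. This gives $Q(y)\le\frac78n\,\Omega(y)+n^2\log4$, which implies (19).

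For a second index we use $Q_A\le Q$ together with Cauchy's determinant and Hadamard's inequality:

$$
|\Delta(z)|^2e^Q=\det\big[(1-z_i\bar z_j)^{-1}\big]\le e^\Omega .
$$

The remaining $m-2$ indices each contribute at most $N\Omega$. Since $h_l\ge e^{-CN}$ for $l<N$, the density (12) times $|F|^2$ is at most $\exp(CN^2-(cN-2)\Omega)$ on $\mathcal D$. Hence there is a constant $C_0$ such that, for large $N$,

$$
\mathbb E\big[|F|^2;\ \mathcal D,\ \Omega>C_0N\big]\le e^{-N^2}. \tag{20}
$$

### 5.2 Many eigenvalues outside the disc

Here we need the matrix $T$ as well as its eigenvalues. Write $\|x\|^2=\mathrm{Tr}\,x^\dagger x$, and let $x'$ be the traceless part of $x$. For a polynomial $g(z)=\sum_{k\ge1}g_kz^k$, put $[g]=\sum_kk|g_k|^2$.

**Lemma 5.** *There is a constant $C$ such that, for all $g$ and all $s\ge0$,*

$$
\mathbb E\Big[|e^{\mathrm{Tr}\,g(T)}|^2\,e^{s(\|T'\|^2-N/m)}\Big]\le e^{[g]/m+Cs^2}.
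$$

*Proof.* Let $U$ be Haar distributed on $U(N)$. On holomorphic polynomials of a matrix, the squared norms $\mathbb E|f(T)|^2$ and $\mathbb E|f(U)|^2$ have reproducing kernels $\det(1-xy^\dagger)^{-mN}$ and $\det(1-xy^\dagger)^{-N}$ respectively [9]. By Aronszajn's theorem on products of kernels [15], the norm of a product is at most the product of the norms. Thus, for entire $f$,

$$
\mathbb E|f(T)^m|^2\le\big(\mathbb E|f(U)|^2\big)^m .
$$

Apply this to $f(x)=\exp\frac1m\big(\mathrm{Tr}\,g(x)+\sqrt s\,\mathrm{Tr}\,Gx\big)$, and average over a standard complex Gaussian traceless matrix $G$. With independent Haar matrices $U_A$, we get

$$
\mathbb E\big[|e^{\mathrm{Tr}\,g(T)}|^2e^{s\|T'\|^2}\big]\le\mathbb E\Big[e^{s\Psi}\prod_A|e^{\mathrm{Tr}\,g(U_A)/m}|^2\Big],\qquad\Psi=\Big\|\frac1m\sum_AU_A'\Big\|^2 .
$$

Replace each $U_A$ by $V_AU_AV_A^\dagger$, with new independent Haar matrices $V_A$. This leaves the product unchanged. As a function of the $V_A$, $\Psi$ has mean $m^{-2}\sum_A\|U_A'\|^2\le N/m$, and it is $4\sqrt N$-Lipschitz for the Hilbert–Schmidt metric.

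Haar measure on $U(N)^m$ satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ [16]. Herbst's argument therefore gives $\mathbb E_Ve^{s\Psi}\le e^{sN/m+Cs^2}$.

Finally, orthogonality of characters bounds $\mathbb E|e^{\mathrm{Tr}\,g(U)/m}|^2$ by the corresponding squared Hall norm, which is $e^{[g]/m^2}$. ∎

**Lemma 6.** *Conditionally on the eigenvalues,*

$$
\mathbb E\big[\|T\|^2\,\big|\,z\big]=N-a+a\prod_j\Big(1-\frac{1-|z_j|^2}{a}\Big).
$$

*Proof.* The functions $s_\kappa\bar s_\lambda$ span a dense set of continuous symmetric functions, so it suffices to test against them. The law of $T$ is invariant under left multiplication by unitaries. Schur orthogonality then gives

$$
\mathbb E\big[\|T\|^2s_\kappa(T)\overline{s_\lambda(T)}\big]=\delta_{\kappa\lambda}\,\frac{\mathbb E\,(p_1s_\kappa)(T^\dagger T)}{s_\kappa(1^N)} .
$$

The same identity without $\|T\|^2$, together with (13), gives $\mathbb E\,s_\kappa(T^\dagger T)=w_\kappa s_\kappa(1^N)$. By Pieri's rule and Weyl's dimension formula, the diagonal value above is

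$$
w_\kappa\sum_i\frac{l_i+1}{l_i+1+a}\,r_i,\qquad r_i=\prod_{j\ne i}\Big(1+\frac1{l_i-l_j}\Big).
$$

Partial fractions give

$$
\prod_j\Big(1+\frac1{u-l_j}\Big)=1+\sum_i\frac{r_i}{u-l_i},\qquad \sum_i r_i=N.
$$

Setting $u=-1-a$, the diagonal value becomes $w_\kappa\big[N-a+a\prod_j(1-\frac1{l_j+1+a})\big]$. The right side of the lemma gives the same value by (13), since $\mathbb E(1-B_l)=a/(l+1+a)$. ∎

With $\sigma=N^{-1}\sum_j|z_j|^2$, Lemma 6 says that

$$
\mathbb E\big[\|T'\|^2\,\big|\,z\big]=N\vartheta(\sigma)-\frac{|p_1|^2}N+O(1),\qquad\vartheta(\sigma)=2-m+(m-1)e^{-(1-\sigma)/(m-1)}. \tag{21}
$$

The function $\vartheta$ is strictly increasing. It equals $1/m$ at

$$
\sigma_*=1-(m-1)\log\frac m{m-1}=\int_0^1\frac{u\,du}{u+m-1}.
$$

Fix $\delta>0$, and let

$$
\mathcal B=\Big\{\sum_j\big(|z_j|^2-1/m\big)_+>2\delta N\Big\}.
$$

We claim that, for large $N$ and with $c>0$ independent of $g$,

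$$
\mathbb E\big[|e^{\mathrm{Tr}\,g(T)}|^2e^{-(m-\theta)|p_1|^2};\ \mathcal B\big]\le e^{[g]/m-cN^2}. \tag{22}
$$

Define $\varepsilon>0$ by $2\varepsilon^2=\vartheta(\sigma_*+\delta)-1/m$. The following three events cover $\mathcal B$.

1. **$|p_1|>\varepsilon N$.** Use Lemma 5 with $s=0$, and $\theta<m$.

2. **$|p_1|\le\varepsilon N$ and $\sigma>\sigma_*+\delta$.** Here (21) is at least $N/m+\varepsilon^2N-O(1)$. Apply Jensen's inequality conditionally on $z$, and then Lemma 5 with $s$ a small multiple of $N$.

3. **$\sum_j\min(|z_j|^2,1/m)<(\sigma_*-\delta)N$.** This event is decreasing in the moduli, and $B_l$ increases stochastically with $l$. By (13), its contribution is at most its probability times $\mathbb E|e^{\mathrm{Tr}\,g(T)}|^2\le e^{[g]/m}$.

   To bound that probability, note that for $l<N$ the variable $B_l$ has mean $(l+1)/(l+1+a)\le1/m$. The logarithm of its density has second derivative at most $-(a-1)$. Gaussian concentration for uniformly log-concave measures shows that $\sum_{l<N}\min(B_l,1/m)$ has mean $\sigma_*N+o(N)$, and that the event has probability at most $e^{-cN^2}$.

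This proves (22). To pass from (22) to $e^W$, split $Q=Q_{\le K}+Q_{>K}$ according to the index $k$. By Minkowski's inequality,

$$
Q_{>K}^{1/2}\le\sum_j\Big(\sum_{k>K}\frac{|z_j|^{2k}}k\Big)^{1/2}\le\delta_K(N+\Omega),
$$

where

$$
\delta_K=\sup_{|z|<1}\frac{(\sum_{k>K}|z|^{2k}/k)^{1/2}}{1+\omega(z)}\longrightarrow0\quad(K\to\infty).
$$

Fix $K$ so that $mQ_{>K}\le cN^2/2$ whenever $\Omega\le C_0N$, with $c$ as in (22). Completing the square, and using $|p_k|\le N$, gives

$$
e^{mQ_{\le K}}\le C\int_{|g_1|,\dots,|g_K|\le2mN}|e^{\mathrm{Tr}\,g(T)}|^2e^{-[g]/m}\prod_{k\le K}d^2g_k .
$$

Since $W=mQ-(m-\theta)|p_1|^2$, (22) yields

$$
\mathbb E\big[e^W;\ \mathcal B,\ \Omega\le C_0N\big]\le CN^{2K}e^{-cN^2/2}. \tag{23}
$$

### 5.3 Few eigenvalues outside the disc

Choose $r<1$ and an integer $\alpha\ge2$, with conjugate exponent $\beta=\alpha/(\alpha-1)$, such that

$$
r^2>1/m,\qquad\beta^3\theta r^2<1,\qquad\beta^3mr^4<1 .
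$$

This is possible because $\theta<m$ and $m\ge2$. Outside $\mathcal B$, the number $q$ of eigenvalues with $|z_j|>r$ is at most $\delta'N$, where $\delta'=2\delta/(r^2-1/m)$. We show that, for small $\delta$ and large $N$,

$$
\mathbb E\big[e^{\beta W};\ \text{exactly }q\text{ eigenvalues have }|z_j|>r\big]\le Ce^{-cqN},\qquad0\le q\le\delta'N. \tag{24}
$$

Let $\mathbb E_n$ refer to the gas (12) with $n=N-q$ points and the same $a$. Let $\chi$ be the indicator that all its points lie in $|z|\le r$. By (13), the Schur functions remain orthogonal with the weight $\chi$, and

$$
\mathbb E_n\chi|s_\kappa|^2\le r^{2|\kappa|}. \tag{25}
$$

Hence $\mathbb E_n\chi\,|e^{\sum_k g_kp_k}|^2\le\exp\sum_kkr^{2k}|g_k|^2$. Average over independent complex Gaussian $g_k$, with variance $\beta^3\theta$ for $k=1$ and $\beta^3m/k$ for $k\ge2$. Monotone convergence gives

$$
\mathbb E_n\chi\,e^{\beta^3W}\le(1-\beta^3\theta r^2)^{-1}\prod_{k\ge2}(1-\beta^3mr^{2k})^{-1}<\infty. \tag{26}
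$$

Call the outer points $y_1,\dots,y_q$ and the inner points $z_1,\dots,z_n$. Since $\sqrt W$ is a seminorm of the power sums,

$$
W\le\beta W(z)+\alpha W(y),\qquad W(y)\le mq\,\Omega(y).
$$

The interaction of the two groups is $\prod_i|y_i|^{2n}\prod_{i,j}|1-z_j/y_i|^2$.

Expand $\prod_{i,j}(1-z_j/y_i)^\alpha$ by the dual Cauchy identity. Only partitions with $\kappa_1\le\alpha q$ occur. Fix $r_1$ with $1/m<r_1^2<r^2$. For small $\delta'$, the weights (8) of the $n$-point gas are at most $r_1^{2|\kappa|}$ on these partitions. Cauchy's identity then gives

$$
\mathbb E_n\prod_{i,j}|1-z_j/y_i|^{2\alpha}\le(1-r_1^2/r^2)^{-\alpha^2q^2}. \tag{27}
$$

Combine (26) and (27) by Hölder's inequality. Also use $|\Delta(y)|^2\le4^{q^2}$ and the fact that $h_l$ decreases with $l$. The left side of (24) is then at most

$$
Ce^{Cq^2}\Big(\frac1{h_{N-1}}\int_{r^2}^1s^{N-q}(1-s)^{a-1-Cq}\,ds\Big)^q,
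$$

with $C$ independent of $\delta'$.

The function $v(s)=\log s+(m-1)\log(1-s)$ increases up to $s=1/m$ and decreases strictly afterwards. We have $h_{N-1}=e^{Nv(1/m)+o(N)}$. For $1\le q\le\delta'N$, the integral is at most $e^{(1-C\delta')Nv(r^2)}$. Since $v(r^2)<v(1/m)$, (24) follows for small $\delta'$.

Summing (24) over $q$ bounds $e^W1_{\mathcal B^c}$ in $L^\beta$, and $\beta>1$. Together with (18), (20) and (23), this proves Proposition 4.

### 5.4 The limit

Expand products of power sums in Schur functions, and use (13) with $w_\kappa\to m^{-|\kappa|}$. The joint moments of the $p_k$ converge to those of $\sqrt{k/m^k}\,\zeta_k$, where the $\zeta_k$ are independent standard complex Gaussians.

By concentration of the $B_l$, all eigenvalues lie in $|z|\le r$ with probability tending to one. On that event, (25) gives $\mathbb E\chi|p_k|^2\le kr^{2k}$, which controls the tail of the series (10). Hence, jointly with $p_1$ and $p_2$,

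$$
|F(T)|^2\ \Longrightarrow\ \exp\sum_k\epsilon_k\,\mathrm{Re}\,\zeta_k^2 .
$$

For $0\le\epsilon<1$ we have $\mathbb E\,e^{\epsilon\,\mathrm{Re}\,\zeta^2}=(1-\epsilon^2)^{-1/2}$. Proposition 4 and (14) now give (4).

In case (b), $\epsilon_k=m^{1-k}$. The mode $k=1$ contributes to (17) the factor

$$
\frac m\pi\int_{-1}^1du\int_{\mathbb R}dv\;e^{m(u^2-v^2)-m(u^2+v^2)}=\sqrt{\frac{2m}\pi}.
$$

This cancels $\lim N/(4c_M)=\sqrt{\pi/(2m)}$. The other modes give (5), and Theorem 1 is proved. ∎

## 6. Fluctuations and Chebyshev polynomials

We again allow $m\geq1$.

**Lemma 7.** *For every ensemble (2), the $\xi_k$ converge jointly in moments under $\mu_N$ to independent centred Gaussians of variances $1+\epsilon_k$.*

*Proof.* The Laguerre recurrence is

$$
\rho\varphi_l=\sqrt{(l+1)(l+1+a)}\,\varphi_{l+1}+(2l+1+a)\varphi_l+\sqrt{l(l+a)}\,\varphi_{l-1}.
$$

At levels $l=N+O(1)$, multiplication by $\hat\rho=(\rho-(m+1)N)/(\sqrt mN)$ therefore converges to the sum of the two unit shifts. The matrix of $P_k(\hat\rho)$ has bandwidth $k$, and at these levels it converges to $\delta_{|l-l'|,k}$.

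For fixed $\kappa$, the action of $\xi_k$ on $e_\kappa$ involves only such levels. Indeed, an off-diagonal term moves one $l_j$ to a nearby empty level, and the centring cancels all other diagonal terms. By the Murnaghan–Nakayama rule, the matrix of $\xi_k$ in the basis $e_\kappa$ converges to that of

$$
\Xi_k=k^{-1/2}\big(p_k+k\,\partial/\partial p_k\big)
$$

in the Schur basis.

Thus each polynomial $\Pi(\xi)$ is a combination of a bounded number of the $e_\kappa$, with convergent coefficients. Lemma 3 gives, in the Hall pairing,

$$
\int\Pi(\xi)\,d\mu_N\longrightarrow\Big\langle\exp\sum_k\frac{\epsilon_kp_k^2}{2k},\ \Pi(\Xi)1\Big\rangle .
$$

Since $e^{\sum u_k\Xi_k}1=e^{\sum u_k^2/2}e^{\sum u_kp_k/\sqrt k}$, the generating function of the limiting moments is $e^{\sum(1+\epsilon_k)u_k^2/2}$. ∎

In the excluded case every $\epsilon_k$ equals $1$. For large $K$, the statistic $K^{-1}\sum_{k\le K}\xi_k^2$ is then near $2$ under $\mu_N$ and near $1$ under $\gamma_N$. This proves the last assertion of Theorem 2.

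In all other cases $\sum\epsilon_k<\infty$, so $L_\infty$ is positive and has mean one. It is the likelihood ratio of the two Gaussian limits. We claim that for each $\delta>0$ there is a bounded continuous function $\phi$ of finitely many variables such that

$$
\mathbb E|L_\infty-\phi(\eta)|<\delta,\qquad\limsup_N\int|L_N-\phi(\xi)|\,d\gamma_N<\delta. \tag{28}
$$

In case (a), the right side of (4) is $\mathbb EL_\infty^2$. Expanding the square and using Lemma 7 gives

$$
\int(L_N-\phi(\xi))^2\,d\gamma_N\longrightarrow\mathbb E\,(L_\infty-\phi(\eta))^2. \tag{29}
$$

This implies (28).

In case (b), we first check that for $k\ge2$ the normalization $R\mapsto MR/\mathrm{Tr}R$ changes $\xi_k$ by $o(1)$ in probability under both laws. The scale factor is $1+O(1/N)$ in probability. Let $D\xi_k=\frac d{ds}\xi_k(e^sR)|_{s=0}$. By Taylor's formula it suffices to show that $D\xi_k=o(N)$ in probability. Integration by parts in (1) gives

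$$
\int D\xi_k\,d\gamma_N=\int(\mathrm{Tr}R-M)\,\xi_k\,d\gamma_N=\sqrt m\,N\int\xi_1\xi_k\,d\gamma_N=o(N).
$$

By Lemma 7, $D\xi_k$ differs from this mean by $O(1)$ in probability under either law, as required.

Now (5) gives (29) for $L_N^\circ$, with the factor $k=1$ of (7) omitted. The ratio $L_N$ is the product of $L_N^\circ$ and the independent ratio of the two trace densities. By Stirling's formula and Scheffé's lemma, the densities of $\xi_1$ converge in $L^1$ to Gaussian densities of variances $2$ and $1$. This supplies the first factor of (7) and proves (28).

Theorem 2(i) follows from (28) and Le Cam's first lemma.

For (ii), let $\Phi$ be a function of the eigenvalues in $I_N$, with $|\Phi|\le1$. It acts by multiplication on the fermionic Fock space over the Laguerre weight. It commutes with the annihilation operator $\mathsf c(f)$ whenever $f$ vanishes on $I_N$.

Let $\Psi_\kappa$ be the normalized Slater determinant with levels $l_j$. If $\kappa\ne\emptyset$, then $l_1\ge N$. So $\mathsf c(\varphi_{l_1})\Psi_\emptyset=0$, while $\Psi_\kappa=\mathsf c(\varphi_{l_1})^\dagger\Psi'$ for a unit vector $\Psi'$. Therefore

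$$
\Big|\int\Phi\,e_\kappa\,d\gamma_N\Big|=\big|\langle\Psi',[\mathsf c(1_{I_N}\varphi_{l_1}),\Phi]\Psi_\emptyset\rangle\big|\le2\,\|1_{I_N}\varphi_{l_1}\| .
$$

By the recurrence, the law of $\hat\rho$ in the state $\varphi_{l_1}$ converges in moments to the arcsine law on $[-2,2]$. That law has no atoms, so the right side tends to zero.

By Lemma 7, $\phi$ in (28) may be replaced by a polynomial. This polynomial is a combination of boundedly many $e_\kappa$ with bounded coefficients, and for large $N$ its coefficient of $e_\emptyset=1$ is within $\delta$ of one. Hence

$$
\limsup_N\ \sup_\Phi\Big|\int\Phi\,(L_N-1)\,d\gamma_N\Big|\le2\delta .
$$

Letting $\delta\to0$ completes the proof of Theorem 2. ∎

## 7. Summary and discussion

We have compared the radial sector of the ensembles (2) with that of the fully symmetric ensemble. The results are collected below.

| Ensemble | Limiting squared norm of the ratio | Relation to the Wishart law |
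|---|---|---|
| Not all $\tau_A=1$ | $\prod_{k\ge1}(1-\epsilon_k^2)^{-1/2}$ | mutually contiguous |
| $\sum_{A\le m}X_A^2$, $m\ge2$ | $\prod_{j\ge1}(1-m^{-2j})^{-1/2}$ at unit trace | mutually contiguous |
| $X^2$ | infinite | asymptotically singular |

For the rotation invariant radius, parity plays no role. Any number $d\ge2$ of Hermitian matrices is described by the Jacobian of [1], up to the correction (7). The right comparison is with $m=d$ complex matrices, although counting degrees of freedom would suggest $m=d/2$. The only exception in the whole family is Wigner's original single Hermitian matrix.

Throughout, $m$ and the $\tau_A$ are fixed, and we have not obtained rates of convergence. Two natural next questions are the real symmetric analogue of (5) and the effect of interactions among the matrices.
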